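# A Short Proof of the Energy Bounds for Universal Joint Source–Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source is sent with limited energy over an infinite-bandwidth Gaussian channel with noise spectral density $N/2$, where $N$ is known only to the receiver. Lev and Khina showed that, for long blocks, any energy above $1.961\tilde E$ per sample keeps the distortion below $1/(1+(\tilde E/N)^2)$ at all noise levels above an arbitrary positive floor. They also bounded the energy for every polynomial order $L>1$. We derive both results from one elementary lemma, using only the law of large numbers and the size of the maximum of independent Gaussian variables. The proof needs no lattices, binning, coding theorems or numerical optimization. In the same setting, it replaces $1.961$ by $(2+\pi-\log 2)/4<1.113$.

**Index Terms.** Joint source–channel coding, Gaussian channel, energy constraint, distortion–noise profile, orthogonal signaling.

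## I. Introduction

A battery-powered sensor often has to report its measurements without knowing how well it will be heard. It should then spend its energy so that every receiver obtains an accuracy that matches its own channel. The standard model is a block of $k$ independent standard Gaussian samples, sent with energy $E$ per sample through white Gaussian noise of two-sided spectral density $N/2$.

If the transmitter knows $N$, the least distortion for $k\to\infty$ is $e^{-2E/N}$ [1]. If it does not, one prescribes a *profile* and asks how much energy is needed to meet it. The polynomial profile of order $L$ and scale $\tilde E>0$ is

$$
D\le \frac{1}{1+(\tilde E/N)^L}. \tag{1}
$$

Köken and Tuncel [2] treated $L=2$ by sending the source uncoded and following it with digital layers, which use the uncoded reception as side information. Baniasadi and Tuncel [3] (see also [4]) lowered the energy by also sending each quantization error uncoded. These analyses rest on layered Wyner–Ziv coding and the channel coding theorem.

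Lev and Khina [5] used modulo-lattice modulation instead. For noise levels above an arbitrary $N_{\min}>0$ and large $k$, they proved that (1) is achievable when $E>\delta_{\rm lin}(L)\tilde E$ for any $L>1$ [5, Th. V.1], with $\delta_{\rm lin}$ as in (9) below. For $L=2$, they proved that $E>1.961\tilde E$ suffices [5, Th. V.2]. The latter proof combines good lattices, analog pulse position modulation, interleaving, a local limit theorem and a numerical optimization of seven layers.

The constants in these papers are in different units. The noise variance per real dimension is $N$ in [3], and $N/2$ in [5] and here. The upper bounds $3.1846$ of [2] and $2.3203$ of [3], both as stated in [3], therefore become about $1.592$ and $1.160$ in our units. The comparison in [5] omits this conversion. Thus, apart from small differences in the definition of achievability, [2] and [3] already imply the constant $1.961$, and a simpler proof should be measured against them as well.

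In this work, we prove both theorems of [5] from first principles, with smaller constants. The transmitter sends the direction of the source uncoded. Then, in each of several independent Gaussian codebooks, it finds the vector most correlated with the source and signals its index by one pulse. The receiver adds up the vectors that it identifies. One short calculation shows both that each vector is identified correctly and that it raises the signal-to-noise ratio (SNR) by a prescribed amount. The total energy is a Riemann sum.

The ingredients have clear precedents. An uncoded layer followed by digital layers is the architecture of [2]. Compression by repeatedly selecting a largest correlation or coordinate appears in Venkataramanan *et al.* [6] and in No and Weissman [7], where it is applied to successive residuals. Hadar *et al.* [8, Sec. 5] showed that correlated side information shortens the description of the index of a Gaussian maximum. Decoding an index jointly from a channel output and side information, without explicit binning, is due to Tuncel [9] (see [10] for the lossy case). Our contribution is a combination of these ideas in which quantization, side information and channel decoding are handled in a single step.

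Sec. II states the problem and Sec. III collects the background. Sec. IV gives the scheme and the results, which are discussed in Secs. V and VI. The proofs are in the appendices.

### A. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $I_d$ for the identity matrix, and $\mathbf 1\{\cdot\}$ for an indicator. Logarithms are natural. Unless stated otherwise, limits are taken as $k\to\infty$ with all other parameters fixed, and limits of random variables are in probability. Ties in an $\arg\max$ go to the smallest index.

## II. Problem Statement

We use the model of [5].

*Source.* The vector $x\in\mathbb R^k$ has independent standard Gaussian entries.

*Transmitter.* It maps $x$ to a waveform $s_x$ on $[-kT/2,kT/2]$, without knowing $N$, subject to

$$
\int s_x(t)^2\,dt\le kE\qquad\text{for every }x\in\mathbb R^k. \tag{2}
$$

*Channel.* It adds white Gaussian noise of two-sided spectral density $N/2$. The bandwidth is unrestricted.

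*Receiver.* It knows $N$ and forms an estimate $\hat x$ from the channel output.

*Distortion.* $D=\frac1k\mathbb E\|x-\hat x\|^2$.

*Regime.* Given $N_{\min}>0$, we call (1) *achievable above $N_{\min}$ with energy $E$* if, for every sufficiently large $k$, one deterministic transmitter obeying (2) allows (1) to be met for all $N>N_{\min}$.

## III. Background: Signal Space and Gaussian Maxima

We first pass to a vector channel in the usual way [11]. Take $d$ unit-energy pulses $\varphi_1,\dots,\varphi_d$ with disjoint supports in the transmission interval. Send $c\in\mathbb R^d$ as $\sqrt{k\tilde E/2}\,\sum_j c_j\varphi_j$. Projecting the output on the pulses and dividing by $\sqrt{kN/2}$ gives

$$
y=\sqrt q\,c+z,\qquad z\sim\mathcal N(0,I_d/k),\qquad q\triangleq\tilde E/N. \tag{3}
$$

We call $q$ the *quality*. Constraint (2) becomes $\|c\|^2\le 2E/\tilde E$, and the profile becomes $D\le 1/(1+q^L)$.

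For a fixed transmitter, let $D(q)$ be the distortion of the optimal estimate $\mathbb E[x\mid y]$. This function is nonincreasing, because a receiver can simulate any lower quality by scaling $y$ and adding independent noise.

Only the direction $u\triangleq x/\|x\|$ will be sent; for $x=0$, let $u$ be a fixed unit vector. The length of $x$ is nearly deterministic:

$$
\mathbb E\Big\|\frac{x}{\sqrt k}-u\Big\|^2=\mathbb E\Big(\frac{\|x\|}{\sqrt k}-1\Big)^2\le\mathbb E\Big(\frac{\|x\|^2}{k}-1\Big)^2=\frac2k. \tag{4}
$$

Finally, let $\rho>0$ and $n=\lceil e^{k\rho/2}\rceil$. Independent $\mathcal N(0,1/k)$ variables $w_1,\dots,w_n$ satisfy

$$
\max_{j\le n}w_j\to\sqrt\rho. \tag{5}
$$

Indeed, for $t>0$ the tail probability $\theta\triangleq\Pr(w_1>t)$ equals $e^{-kt^2/2+o(k)}$. If $t>\sqrt\rho$, then $\Pr(\max_j w_j>t)\le n\theta\to0$. If $t<\sqrt\rho$, then $\Pr(\max_j w_j\le t)\le e^{-n\theta}\to0$.

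## IV. Main Results

The scheme has $M+1$ layers, which occupy disjoint coordinates of (3). Its parameters are positive numbers $A$ and $\rho_i,b_i$ for $1\le i\le M$. None of them depends on $k$.

**Scheme IV.1.**

***Codebooks:*** For $1\le i\le M$ and $1\le j\le n_i\triangleq\lceil e^{k\rho_i/2}\rceil$, draw independent vectors $g_{i,j}\sim\mathcal N(0,I_k/k)$. They are independent of the source and the noise, and are known at both ends. The proof will fix one realization.

***Transmitter:***

- *Layer $0$:* Sends $\sqrt A\,u$.
- *Layer $i\ge1$:* Finds $J_i=\arg\max_j\langle g_{i,j},u\rangle$. Sends the vector in $\mathbb R^{n_i}$ that has $\sqrt{b_i}$ in position $J_i$ and zeros elsewhere.

Thus $\|c\|^2=A+\sum_i b_i$ for every source vector.

***Receiver*** (at quality $q$, using the outputs $y_0,\dots,y_m$ of layers $0,\dots,m$):

- *Layer $0$:* Sets $P_0=Aq$ and $v_0=\sqrt{P_0}\,y_0$.
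- *Layers $i=1,\dots,m$:* Computes

$$
\hat J_i=\arg\max_j\Big\{\frac{\sqrt{\rho_i}}{1+P_{i-1}}\langle g_{i,j},v_{i-1}\rangle+\sqrt{qb_i}\;y_{i,j}\Big\}, \tag{6}
$$

$$
v_i=v_{i-1}+\sqrt{\rho_i}\,g_{i,\hat J_i},\qquad P_i=P_{i-1}+\rho_i. \tag{7}
$$

- *Output:* Returns $\sqrt k\,\hat u$, where $\hat u$ is the point of the closed unit ball nearest to $v_m/(1+P_m)$.

*Remark IV.1 (Why it works).* The vector $v_i$ behaves like an observation of the source at SNR $P_i$, and so yields distortion $1/(1+P_i)$. Lem. A.1 shows that layer $i$ is decoded as soon as $qb_i>\rho_i/(1+P_{i-1})$. Raising the SNR from $P$ to $P+\rho$ at quality $q$ therefore costs $\rho/(q(1+P))$. The integral below adds up these costs along the profile $P=q^L$.

### A. Polynomial Profiles

The following theorem is proved in App. A.

**Theorem IV.1.** *In the model of Sec. II, let $L>1$ and $a,\tilde E,N_{\min}>0$. The profile (1) is achievable above $N_{\min}$ with any energy $E>\delta(L,a)\tilde E$, where*

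$$
\delta(L,a)\triangleq\frac12\left(a^{L-1}+\int_a^\infty\frac{Lq^{L-1}-a^{L-1}}{q\,(1+q^L)}\,dq\right). \tag{8}
$$

The constant of [5, Th. V.1] is

$$
\delta_{\rm lin}(L)=\frac12\min_{\alpha,\xi>0}\left\{\Big(\frac{e^\alpha}{\xi}\Big)^{L-1}+\frac\xi2\,(e^{\alpha L}-1)\left(1+\sqrt{1+\frac{4e^{\alpha(L+1)}}{(1-e^{\alpha L})^2}}\right)\frac{e^{-2\alpha}}{1-e^{-\alpha}}\right\}. \tag{9}
$$

That theorem is contained in the next corollary, which is proved in App. C.

**Corollary IV.1.** *Let $L>1$ and $\tilde E,N_{\min}>0$. The profile (1) is achievable above $N_{\min}$ with any energy $E>\bar\delta(L)\tilde E$, where*

$$
\bar\delta(L)\triangleq\frac L2\Big(\frac{L}{L-1}\Big)^{1-1/L}. \tag{10}
$$

*Moreover, $\bar\delta(L)\le\delta_{\rm lin}(L)$ for every $L>1$.*

### B. The Quadratic Profile

Since $\bar\delta(2)=\sqrt2<1.961$, Cor. IV.1 also contains [5, Th. V.2]. Evaluating (8) exactly gives more, because

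$$
\int_1^\infty\frac{2q-1}{q(1+q^2)}\,dq=\Big[2\arctan q-\frac12\log\frac{q^2}{1+q^2}\Big]_1^\infty=\frac{\pi-\log2}{2}.
$$

Taking $a=1$ in Th. IV.1 thus proves the following.

**Corollary IV.2.** *Let $\tilde E,N_{\min}>0$. The profile (1) with $L=2$ is achievable above $N_{\min}$ with any energy*

$$
E>\frac{2+\pi-\log 2}{4}\,\tilde E\approx1.1121\,\tilde E.
$$

*Remark IV.2.* In the units of [3] this constant is about $2.224$, compared with $2.3203$ there. In [3], the first decoding threshold equals the spacing between thresholds. Here the first threshold $a$ stays fixed while the spacing shrinks. Wyner–Ziv layers as in [2], placed in the same way, would lead to the same integral (8). The smaller constant is therefore due to the placement of the layers, while the shorter proof is due to rule (6).

## V. Summary and Discussion

We have proved both achievability theorems of [5] with a deterministic transmitter, an energy constraint that holds for every source vector, and no slack in the profile. The table compares the arguments for $L=2$, with all constants in the units of Sec. II.

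| Work | Constant | Coding tools | Evaluation of the energy |
|---|---|---|---|
| [2] | $1.592$ | Layered quantization, Wyner–Ziv coding, channel coding theorem | Bound in terms of the dilogarithm |
| [3] | $1.160$ | The same, with uncoded quantization errors | Numerical optimization of two series |
| [5] | $1.961$ | Good lattices, analog pulse position modulation, interleaving, local limit theorem | Numerical optimization of seven layers |
| This work | $1.112$ | Law of large numbers and (5) | One elementary integral |

Two features keep the proof short. First, every layer describes the same vector $u$ with a fresh codebook. No quantization error has to be tracked, and the receiver's state is summarized by one number. Second, the side information and the channel output enter a single Gaussian score. The same estimate (5) therefore governs both the encoder's choice and the decoder's errors.

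Our argument concerns what is achievable, and does not analyze the particular lattice scheme of [5]. Scheme IV.1 uses exponentially many pulses, as the model permits, and it is not proposed as a practical design. Both its number of layers and the required blocklength depend on $N_{\min}$.

## VI. Future Research

We do not determine the least energy for the quadratic profile. The lower bound of [3] is about $0.453\tilde E$ in our units, well below Cor. IV.2. It would be interesting to learn how much of this gap can be closed by combining the present placement of layers with the uncoded quantization errors of [3].

## Appendix A: Proof of Theorem IV.1

We say that a random vector $v\in\mathbb R^k$, viewed as a sequence in $k$, *has SNR $P$* if

$$
\langle v,u\rangle\to P\qquad\text{and}\qquad\|v\|^2\to P+P^2.
$$

In that case,

$$
\Big\|u-\frac{v}{1+P}\Big\|^2\to\frac1{1+P},\qquad\Big\|\frac{v}{1+P}\Big\|^2\to\frac{P}{1+P}<1. \tag{11}
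$$

The following lemma describes one layer. It is proved in App. B.

**Lemma A.1.** *Let $v$ have SNR $P\ge0$. Let $\rho>0$, $s>\rho/(1+P)$ and $n=\lceil e^{k\rho/2}\rceil$. Let $g_j\sim\mathcal N(0,I_k/k)$ and $z_j\sim\mathcal N(0,1/k)$, $1\le j\le n$, be mutually independent and independent of $(u,v)$. Put*

$$
J=\arg\max_j\langle g_j,u\rangle,\qquad y_j=\sqrt s\,\mathbf 1\{j=J\}+z_j,
$$

$$
\hat J=\arg\max_j\Big\{\frac{\sqrt\rho}{1+P}\langle g_j,v\rangle+\sqrt s\,y_j\Big\}.
$$

*Then $\Pr(\hat J=J)\to1$, and $v+\sqrt\rho\,g_{\hat J}$ has SNR $P+\rho$.*

*Proof of Th. IV.1.*

**Parameters.** Let $p(q)\triangleq q^L-a^{L-1}q$. This function vanishes at $a$ and is strictly increasing on $[a,\infty)$. Since $E>\delta(L,a)\tilde E$, we can choose $A>a^{L-1}$ with

$$
A+\int_a^\infty\frac{p'(q)}{q(1+q^L)}\,dq<\frac{2E}{\tilde E}.
$$

Fix $q_{\max}>\max\{a,\tilde E/N_{\min}\}$. Take equally spaced points $a=q_0<\dots<q_M=q_{\max}$ and set

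$$
\rho_i=p(q_i)-p(q_{i-1}),\qquad b_i=\frac{\rho_i}{q_{i-1}(1+q_{i-1}^L)}.
$$

As $M\to\infty$, the sum $\sum_i b_i$ tends to the part of the above integral over $[a,q_{\max}]$, and $\max_i q_i/q_{i-1}$ tends to $1$. We may therefore fix $M$ so that

$$
A+\sum_{i=1}^M b_i\le\frac{2E}{\tilde E},\qquad Aq_{m-1}>a^{L-1}q_m\quad(1\le m\le M). \tag{12}
$$

The first inequality gives (2) for every $x$ and every choice of codebooks. It remains to show that $D(q)\le1/(1+q^L)$ on $(0,q_{\max}]$.

**Qualities $a\le q\le q_{\max}$.** Fix $m\in\{1,\dots,M\}$ and run the receiver at $q=q_{m-1}$ with layers $0,\dots,m$. By (12),

$$
P_i=Aq_{m-1}+p(q_i)>a^{L-1}q_i+p(q_i)=q_i^L\qquad(0\le i\le m).
$$

Hence

$$
qb_i\ge\frac{\rho_i}{1+q_{i-1}^L}>\frac{\rho_i}{1+P_{i-1}}\qquad(1\le i\le m).
$$

We have $v_0=P_0u+\sqrt{P_0}\,z_0$, where $z_0\sim\mathcal N(0,I_k/k)$ is independent of $u$. Since $\langle z_0,u\rangle\to0$ and $\|z_0\|^2\to1$, the vector $v_0$ has SNR $P_0$. The pair $(u,v_{i-1})$ is independent of the codebook and the noise of layer $i$. Applying Lem. A.1 with $s=qb_i$ for $i=1,\dots,m$ shows that $v_m$ has SNR $P_m$. By (11), the error $\Delta_m\triangleq\|u-\hat u\|^2$ of this receiver satisfies

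$$
\Delta_m\to d_m\triangleq\frac1{1+P_m}<\frac1{1+q_m^L}.
$$

Because $0\le\Delta_m\le4$, it follows that $\sum_{m=1}^M\mathbb E|\Delta_m-d_m|\to0$. For each $k$, fix codebooks for which this sum, conditioned on the codebooks, is at most its average. For the resulting deterministic transmitter, (4) and the triangle inequality in $L^2$ give

$$
\sqrt{D(q_{m-1})}\le\sqrt{d_m+o(1)}+\sqrt{2/k}\qquad(1\le m\le M).
$$

Thus, for all large $k$, all $m$ and all $q\in[q_{m-1},q_m]$,

$$
D(q)\le D(q_{m-1})\le\frac1{1+q_m^L}\le\frac1{1+q^L}.
$$

**Qualities $0<q\le a$.** Here we use only $y_0=\sqrt{Aq}\,u+z_0$. Let $\gamma_k\triangleq\mathbb E\|x\|/\sqrt k$, which tends to $1$ by (4). We have $\mathbb E\langle x/\sqrt k,y_0\rangle=\gamma_k\sqrt{Aq}$ and $\mathbb E\|y_0\|^2=1+Aq$. The best scalar multiple of $y_0$ therefore gives

$$
D(q)\le1-\frac{\gamma_k^2Aq}{1+Aq}.
$$

The right side is at most $1/(1+q^L)$ exactly when

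$$
1-\gamma_k^2\le\frac{A-q^{L-1}}{A(1+q^L)}.
$$

The last fraction is smallest on $(0,a]$ at $q=a$, where it is positive. For all large $k$, the inequality thus holds on the whole interval. ∎

## Appendix B: Proof of Lemma A.1

**The selected vector.** Condition on $(u,v)$ and write $g_j=\langle g_j,u\rangle u+h_j$, with $h_j\perp u$. The index $J$ depends only on the numbers $\langle g_j,u\rangle$, and these are independent of all the $h_j$ and $z_j$. Hence $(h_J,z_J)$ has the same conditional law as $(h_1,z_1)$.

It follows that $z_J\to0$, and that $\|h_J\|^2\to1$ by the law of large numbers. Also $\langle h_J,v\rangle\to0$, since this variable is conditionally centered with variance at most $\|v\|^2/k$. Together with (5), these facts give

$$
\langle g_J,u\rangle\to\sqrt\rho,\qquad\langle g_J,v\rangle\to P\sqrt\rho,\qquad\|g_J\|^2\to1+\rho. \tag{13}
$$

Therefore $v'\triangleq v+\sqrt\rho\,g_J$ satisfies $\langle v',u\rangle\to P+\rho$ and

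$$
\|v'\|^2\to P+P^2+2P\rho+\rho(1+\rho)=(P+\rho)+(P+\rho)^2.
$$

That is, $v'$ has SNR $P+\rho$.

**The decoded index.** The score that $\hat J$ maximizes is $W_j+s\,\mathbf 1\{j=J\}$, where

$$
W_j\triangleq\frac{\sqrt\rho}{1+P}\langle g_j,v\rangle+\sqrt s\,z_j.
$$

Conditionally on $(u,v)$ alone, $W_1,\dots,W_n$ are independent $\mathcal N(0,\tau_k/k)$ variables, with

$$
\tau_k=\frac{\rho\|v\|^2}{(1+P)^2}+s\;\to\;\tau\triangleq\frac{\rho P}{1+P}+s.
$$

Every incorrect index has score at most $\max_{j\le n}W_j$, which tends to $\sqrt{\tau\rho}$ by (5). By (13), the correct index has score $W_J+s\to\tau$. The hypothesis $s>\rho/(1+P)$ says precisely that $\tau>\rho$, and so $\tau>\sqrt{\tau\rho}$. Hence $\Pr(\hat J=J)\to1$, and $v+\sqrt\rho\,g_{\hat J}$ equals $v'$ with probability tending to one. ∎

## Appendix C: Proof of Corollary IV.1

The integrand in (8) is at most $L/q^2$, so

$$
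\delta(L,a)\le\tfrac12\big(a^{L-1}+L/a\big).
$$

The right side is minimized at $a^L=L/(L-1)$, where it equals $\bar\delta(L)$. Achievability now follows from Th. IV.1.

To compare with (9), take any $\alpha,\xi>0$ and put $r=e^\alpha>1$ and $a=r/\xi$. The first term in the braces is $a^{L-1}$. The square root is at least $1$, so the second term is at least

$$
\frac{\xi\,(r^L-1)}{r(r-1)}=\frac1a\cdot\frac{r^L-1}{r-1}\ge\frac La,
$$

by Bernoulli's inequality. Thus $\delta_{\rm lin}(L)\ge\min_{a>0}\frac12(a^{L-1}+L/a)=\bar\delta(L)$. ∎
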